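# IDENTIFICATION OF A DIFFUSION FROM ITS OPTIMAL NON-ADAPTIVE SAMPLING DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Calvin and Glynn found the asymptotically optimal sampling density for random non-adaptive search for the minimum of a one-dimensional diffusion. We ask how much of the diffusion can be recovered from this density. We consider time-homogeneous diffusions on the line with Lipschitz coefficients, positive diffusion coefficient and a fixed starting point. The optimal densities for an interval of time horizons determine the process up to an increasing change of the state variable that is affine below the starting point, and they determine no more. The laws of the minimizer for the same horizons determine the process up to an increasing change of the state variable. This gives a converse to Lévy's arcsine law for this class of diffusions.

*Key words and phrases.* Global optimization, diffusion processes, arcsine law, inverse problems.

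## 1 Introduction

The subject of this paper is an inverse problem in average-case global optimization. A probability model for the objective function singles out an optimal algorithm, and we ask whether the algorithm in turn singles out the model. For one-dimensional diffusions this includes a question of independent interest: do the laws of the time of the minimum determine the process?

The direct problem was first studied for Brownian motion. Ritter [11] proved that the best non-adaptive algorithms with $n$ observations have mean error of order $n^{-1/2}$. Al-Mharmah and Calvin [1] showed that independent observations are best drawn from the Beta(2/3, 2/3) density, which is proportional to the 2/3 power of Lévy's arcsine density [9]. Calvin and Glynn [3] found the optimal density for diffusions with Lipschitz coefficients. It is expressed through the joint law of the minimum and its location, due to Fitzsimmons [5] and Csáki et al [4], and they remark that it is seldom tractable.

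Inverse problems for diffusions have been solved for other kinds of data. By Krein's theorem (see Kotani and Watanabe [8]), the excursion lengths on one side of a point determine the diffusion on that side, up to a change of scale. Simon [12] and Gesztesy and Simon [6] proved local versions of the corresponding Borg–Marchenko theorem. Bal and Chou [2] recover one coefficient from a first exit time distribution when both are known on half of the domain. These results rest on spectral data at fixed points. The occupation time and the last visit to the starting point, which obey Lévy's other two arcsine laws, are also described by such data; see Pitman and Yor [10]. The law of the minimizer is instead a mixture over all levels at which the minimum might lie, and we know of no earlier uniqueness theorem for it.

We show that two diffusions in the class of [3] have the same optimal densities, for a sufficiently large set of horizons, exactly when one is an increasing function of the other and that function is affine below the starting point. Any interval of horizons is large enough, and so are the positive integers. For the laws of the minimizer the same holds without the affine restriction. Recovering the diffusion above the starting point reduces to a known spectral problem. The new work is to recover it below the starting point, and to eliminate the normalizing constant of the optimal density, which is an unknown function of the horizon.

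As in [3], a density is called optimal if it minimizes the mean of the limiting normalized error. Our uniqueness theorem uses one starting point and infinitely many horizons. For unit diffusion coefficient we also give an inversion formula that uses one horizon and a varying starting point. We do not settle the case of one horizon and one starting point.

Section 2 fixes notation and collects estimates. Section 3 proves uniqueness for the unnormalized densities. In Section 4 we remove the normalization and obtain the main results.

## 2 Notation and Background

Let $\mathcal D$ be the class of diffusions $X$ on $\mathbb R$ with a fixed starting point $x_0$ and generator

$$\tfrac12\sigma^2(x)\frac{d^2}{dx^2}+b(x)\frac{d}{dx},$$

where $b$ and $\sigma$ are globally Lipschitz and $\sigma>0$. Let $M_t$ be the minimum of $X$ on $[0,t]$ and $T_t$ its almost surely unique location.

Suppose that $n$ observation times are drawn independently from a smooth positive density $h$ on $[0,t]$. Calvin and Glynn [3] show that $\sqrt n$ times the error converges in law, and that the limit has mean $E[\sigma(M_t)/\sqrt{2h(T_t)}]$. (They take $t=1$; other horizons follow by a linear time change.) By Hölder's inequality this expression is minimized by the probability density

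$$h_t(s)\ \propto\ \left(\frac{E[\sigma(M_t);\,T_t\in ds]}{ds}\right)^{2/3},\qquad 0<s<t. \tag{1}$$

We take (1) as the definition of the optimal density.

It is convenient to pass to unit diffusion coefficient. The map $\Lambda(x)=\int_x^{x_0}dv/\sigma(v)$ is a decreasing bijection of $\mathbb R$ with locally Lipschitz derivative. By Itô's formula, $Z=\Lambda(X)$ starts at 0 and has unit diffusion coefficient and locally bounded drift

$$\beta=(\sigma'/2-b/\sigma)\circ\Lambda^{-1}. \tag{2}$$

Its maximum $\bar Z_t$ over $[0,t]$ is attained at $T_t$.

More generally, call a pair $(\beta,\rho)$ *admissible* if the following hold.

- The drift $\beta$ is Borel and locally bounded on $\mathbb R$, and the corresponding diffusion $Z$, with unit diffusion coefficient and $Z(0)=0$, does not explode.
- The weight $\rho$ is positive and locally Lipschitz on $[0,\infty)$, $\rho(0)=1$, and $E\rho(\bar Z_t)\le Ce^{Ct}$ for some $C$.

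For $X\in\mathcal D$, the drift (2) is admissible with $\rho=1$. By the standard moment bounds for Lipschitz equations, it is also admissible with

$$\rho=(\sigma\circ\Lambda^{-1})/\sigma(x_0). \tag{3}$$

Fix an admissible pair, and let $T_t$ be the location of $\bar Z_t$. Let $\tau_y$ be the hitting time of $y$ by $Z$, and $f(s;y)$ its density from 0. For $l>0$, let $u_l$ be the increasing solution of $u''+2\beta u'=l^2u$ such that $u_l(0)=1$ and $E_xe^{-l^2\tau_y/2}=u_l(x)/u_l(y)$ for $x\le y$. Put

$$\psi_l=u_l'/u_l,\qquad \theta(y)=\exp\int_0^y\beta(z)\,dz.$$

The following result is known. Formula (5) is the joint law of [4] and [5, Proposition 5.6], integrated over the terminal value. The function $N$ is the tail of the length of excursions below $y$, and its complete monotonicity is part of Krein's theory [7, 8].

**Theorem 1** *There is a positive function $N(r;y)$, completely monotone in $r>0$, such that*

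$$\int_0^\infty e^{-k^2r/2}N(r;y)\,dr=2\psi_k(y)/k^2,\qquad k>0,\ y\in\mathbb R, \tag{4}$$

$$P(\bar Z_t\in dy,\,T_t\in ds)=f(s;y)N(t-s;y)\,dy\,ds,\qquad y>0,\ 0<s<t. \tag{5}$$

Define

$$w(s,r)=\int_0^\infty\rho(y)f(s;y)N(r;y)\,dy,$$

so that $E[\rho(\bar Z_t);T_t\in ds]=w(s,t-s)\,ds$. Its double Laplace transform is

$$F(l,k)\triangleq\frac{k^2}{2}\iint e^{-(l^2s+k^2r)/2}w(s,r)\,ds\,dr=\int_0^\infty\frac{\rho(y)\psi_k(y)}{u_l(y)}\,dy. \tag{6}$$

By admissibility, $F(l_0,l_0)<\infty$ for all large $l_0$. Fix such an $l_0\ge1$. By (4) and Bernstein's theorem, there are positive measures $\pi_y$ on $[0,\infty)$ with

$$\psi_k(y)=\int\frac{k^2}{k^2+2\xi}\,\pi_y(d\xi). \tag{7}$$

From (4), (7) and the monotonicity of $N$, we have for $k\ge l_0$

$$\psi_{l_0}\le\psi_k\le k^2\psi_{l_0},\qquad N(r;y)\le\frac{\psi_{l_0}(y)}{1-e^{-l_0^2r/2}}. \tag{8}$$

It follows that, for almost every $s$, the function $w(s,\cdot)$ is finite and completely monotone. It is also positive for almost every $s$, since by Girsanov's theorem the law of $T_t$ is equivalent to the arcsine law.

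Below, $C$ denotes a constant that may depend on the pairs and on the spatial interval considered, but not on the transform variables.

**Lemma 2** *Fix $a>0$. The function $R_k=(k-\psi_k)/(k+\psi_k)$ extends analytically to $\operatorname{Re}k>0$, where $|R_k|<1$ and*

$$R_k'=-2kR_k+\beta(1-R_k^2),\qquad \sup_{|y|\le a}|R_k(y)|\le C/\operatorname{Re}k. \tag{9}$$

*For real $k,l\ge l_0$,*

$$\frac1{u_l(y)}=e^{-ly}\,\theta(y)\,\frac{1+R_l(0)}{1+R_l(y)}\exp\Big(-\int_0^y\beta R_l\Big), \tag{10}$$

$$\int_a^\infty\frac{\rho\,\psi_k}{u_l}\,dy\le Ck^2e^{-la}. \tag{11}$$

**Proof:** By (7), $\psi_k/k=\int(k+2\xi/k)^{-1}\pi_y(d\xi)$ is analytic with positive real part on $\operatorname{Re}k>0$. Hence $|R_k|<1$. For real $k$ the differential equation follows from

$$\psi_k'=k^2-\psi_k^2-2\beta\psi_k, \tag{12}$$

and its integrated form extends by analytic continuation. Variation of constants gives

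$$R_k(y)=e^{-2k}R_k(y-1)+\int_0^1e^{-2kz}\beta(y-z)\big(1-R_k(y-z)^2\big)\,dz, \tag{13}$$

which implies the bound in (9). Next,

$$\psi_k-k=-\frac{2kR_k}{1+R_k}=-\beta+\beta R_k+\big(\log(1+R_k)\big)', \tag{14}$$

and integration gives (10). In particular $1/u_l(a)\le Ce^{-la}$. By (8), $u_l(y)/u_l(a)\ge u_{l_0}(y)/u_{l_0}(a)$ for $y\ge a$. The integral in (11) is therefore at most $k^2F(l_0,l_0)\,u_{l_0}(a)/u_l(a)$. ∎

We will often use the following consequence of (9) and (10). As $l\to\infty$, uniformly for $0\le y\le1$,

$$\rho(y)/u_l(y)=e^{-ly}\big(1+O(y+1/l)\big). \tag{15}$$

## 3 Uniqueness for Unnormalized Densities

In this section we show that $w$ determines both the drift and the weight. A tilde marks the objects belonging to a second admissible pair, and $l_0$ is chosen to serve for both.

**Theorem 3** *Suppose that, for some $\epsilon>0$, two admissible pairs satisfy $w(s,\cdot)=\tilde w(s,\cdot)$ for almost every $s<\epsilon$. Then $\beta=\tilde\beta$ almost everywhere on $\mathbb R$, and $\rho=\tilde\rho$.*

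The first step is to extract from $F$ the functions

$$A_a(l)=\int_0^a\frac{\rho}{u_l}\,dy,\qquad B_a(l)=\int_0^a\frac{\rho\beta}{u_l}\,dy.$$

We take $k$ exponentially large in $l$, which avoids any growth condition on $\beta$.

**Lemma 4** *Under the hypothesis of Theorem 3, $R_k(0)=\tilde R_k(0)$ for $k\ge l_0$. Moreover, for each $a>0$, both $A_a-\tilde A_a$ and $B_a-\tilde B_a$ are $O(e^{-la})$ as $l\to\infty$.*

**Proof:** Only $s\ge\epsilon$ contributes to $F-\tilde F$. Comparison with $F(l_0,l_0)$ and $\tilde F(l_0,l_0)$ gives

$$|F(l,k)-\tilde F(l,k)|\le Ck^2e^{-l^2\epsilon/2},\qquad k,l\ge l_0.$$

For fixed $k$, (11) and (15) show that $lF(l,k)\to\psi_k(0)$. This proves the first assertion.

By (9) and (14), $\int_0^y(\psi_k-k+\beta)=O(1/k)$ uniformly on $[0,3a]$. Since $1/u_l$ decreases from 1, the supremum and total variation of $\rho/u_l$ on that interval are bounded uniformly in $l$. Integration by parts and (11) now give, uniformly for large $k$ and $l$,

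$$F(l,k)=kA_{3a}(l)-B_{3a}(l)+O(k^{-1}+k^2e^{-3la}).$$

Hence, for both $k=e^{la}$ and $k=2e^{la}$,

$$k(A_{3a}-\tilde A_{3a})-(B_{3a}-\tilde B_{3a})=O(e^{-la}).$$

Solving these two relations shows that each difference is $O(e^{-la})$. By (10), so are the contributions of $[a,3a]$ to the integrals. ∎

For $\kappa>0$ and $G$ analytic on $\operatorname{Re}l>\kappa$, write

$$\|G\|_\kappa^2=\sup_{x>\kappa}\frac1{2\pi}\int_{\mathbb R}|G(x+i\omega)|^2\,d\omega.$$

By the Paley–Wiener theorem, this is finite exactly when $G(l)=\int_0^\infty e^{-lx}g(x)\,dx$ with

$$|g|_\kappa^2\triangleq\int_0^\infty e^{-2\kappa x}|g(x)|^2\,dx<\infty,$$

and then $\|G\|_\kappa=|g|_\kappa$. Note that if $|g|_\kappa=O(e^{-\kappa a})$ as $\kappa\to\infty$, then $g=0$ almost everywhere on $[0,a]$.

**Lemma 5** *If $\|G\|_{\kappa_0}<\infty$ and $G(l)=O(e^{-la})$ as $l\to\infty$ through real values, then $\|G\|_\kappa=O(e^{-\kappa a})$ as $\kappa\to\infty$.*

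**Proof:** Let $G$ be the transform of $g$. By the Cauchy–Schwarz inequality, $\int_a^\infty e^{-lx}g\,dx=O(e^{-la})$, so also $\int_0^ae^{-lx}g\,dx=O(e^{-la})$. An integrable function with the latter property vanishes almost everywhere on $[0,a]$ ([12, Lemma A.2.1] or [6, Lemma 2.5]). Thus $\|G\|_\kappa\le e^{-(\kappa-\kappa_0)a}\|G\|_{\kappa_0}$. ∎

The next proof borrows from Gesztesy and Simon [6] the plan of truncating the coefficient and combining the lemma on finite Laplace transforms with a Volterra estimate. Its first part, on the negative half-line, is a version of their theorem, included because our drift is only measurable.

**Proof of Theorem 3:** Fix $a>0$, and let $Q_l$ be the function $R_l$ belonging to the drift $\beta1_{[-a,a]}$. Then $Q_l(-a)=0$, $|Q_l|<1$, and $Q_l$ satisfies (9) on $[-a,a]$. On that interval

$$(R_l-Q_l)'=-\big(2l+\beta(R_l+Q_l)\big)(R_l-Q_l),$$

so for real $l$

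$$|R_l(y)-Q_l(y)|\le Ce^{-2la},\qquad 0\le y\le a. \tag{16}$$

Put $L_l(y)=\int_{-a}^ye^{-2l(y-z)}\beta(z)\,dz$. Variation of constants gives $|Q_l(y)|\le|L_l(y)|+C\int_{-a}^y|Q_l|$. By Gronwall's inequality, $|Q_l(y)|\le|L_l(y)|+C\int_{-a}^y|L_l|$. Since $L(y)$ is the Laplace transform of a bounded function, Minkowski's inequality yields

$$\|Q(y)\|_\kappa\le C\kappa^{-1/2},\qquad |y|\le a. \tag{17}$$

Here and below, $C$ does not depend on $\kappa$.

Let $\delta=\beta-\tilde\beta$ and $V=Q-\tilde Q$. Then

$$V'=-\big(2l+\beta(Q+\tilde Q)\big)V+\delta(1-\tilde Q^2),\qquad V(-a)=0.$$

Therefore

$$V_l(y)=\int_{-a}^ye^{-2l(y-z)}\delta(z)\big(1+J_l(y,z)\big)\,dz, \tag{18}$$

where

$$1+J_l(y,z)=\big(1-\tilde Q_l(z)^2\big)\exp\Big(-\int_z^y\beta(Q_l+\tilde Q_l)\Big).$$

By (17), $\|J(y,z)\|_\kappa\le C\kappa^{-1/2}$.

*The negative half-line.* Take $y=0$ in (18), and put $g(x)=\frac12\delta(-x/2)1_{[0,2a]}(x)$. Then

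$$\|V(0)\|_\kappa\ \ge\ |g|_\kappa-C\kappa^{-1/2}\int_0^{2a}e^{-\kappa x}|g(x)|\,dx\ \ge\ (1-C\kappa^{-1/2})|g|_\kappa.$$

By Lemma 4 and (16), $V_l(0)=O(e^{-2la})$ for real $l$. Lemma 5 gives $|g|_\kappa=O(e^{-2\kappa a})$. Hence $\delta=0$ almost everywhere on $[-a,0]$.

*The positive half-line.* From now on, functions of $y$ are restricted to $[0,a]$. Put $I(y)=(\int_0^y\delta^2)^{1/2}$. By (18) and the previous step, $V(0)=0$ and $\|V(y)\|_\kappa\le CI(y)$ for $\kappa\ge1$.

Take $\kappa$ so large that $|Q_l|,|\tilde Q_l|\le1/2$ for $\operatorname{Re}l>\kappa$, and define

$$K_l(y)=\frac{1+Q_l(0)}{1+Q_l(y)}\exp\Big(-\int_0^y\beta Q_l\Big)-1.$$

Pointwise in $l$,

$$|K(y)|\le C\Big(|Q(0)|+|Q(y)|+\int_0^y|Q|\Big),$$

$$|K(y)-\tilde K(y)|\le C\Big(|V(y)|+\int_0^y|V|+\int_0^y|\delta\tilde Q|\Big).$$

Consequently

$$\|K(y)\|_\kappa\le C\kappa^{-1/2},\qquad \|K(y)-\tilde K(y)\|_\kappa\le CI(y). \tag{19}$$

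Introduce the bounded vector-valued function $p=(\rho\theta,\rho\theta\beta)$. Its first component is bounded away from zero, and $\beta$ is the ratio of its components. Thus $|\delta|\le C|p-\tilde p|$. Set

$$G(l)=\int_0^ae^{-ly}\big[p(1+K_l)-\tilde p(1+\tilde K_l)\big]\,dy.$$

For real $l$, (10) and (16) show that $G$ differs from $(A_a-\tilde A_a,\,B_a-\tilde B_a)$ by $O(e^{-2la})$. By Lemmas 4 and 5, $\|G\|_\kappa=O(e^{-\kappa a})$.

The bracket in the definition of $G$ equals $(p-\tilde p)+(p-\tilde p)K+\tilde p(K-\tilde K)$. So (19) gives

$$|p-\tilde p|_\kappa\le\|G\|_\kappa+C\kappa^{-1/2}|p-\tilde p|_\kappa+C\int_0^ae^{-\kappa y}I(y)\,dy.$$

By the Cauchy–Schwarz inequality and Fubini's theorem,

$$\int_0^ae^{-\kappa y}I(y)\,dy\le\sqrt{a/(2\kappa)}\;|\delta|_\kappa\le C\kappa^{-1/2}|p-\tilde p|_\kappa.$$

For large $\kappa$ we conclude that $|p-\tilde p|_\kappa\le2\|G\|_\kappa=O(e^{-\kappa a})$. Hence $p=\tilde p$ almost everywhere on $[0,a]$. This gives $\beta=\tilde\beta$ almost everywhere there, then $\theta=\tilde\theta$, and then $\rho=\tilde\rho$. Since $a$ is arbitrary, the theorem follows. ∎

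## 4 Identification of the Diffusion

We now return to the optimal densities. Call a set $\mathcal T\subset(0,\infty)$ of horizons *sufficient* if it contains distinct points $t_1,t_2,\dots$ with $\inf t_n>0$ and $\sum1/t_n=\infty$. Every nondegenerate interval is sufficient, as is the set of positive integers.

**Theorem 6** *Let $X,\tilde X\in\mathcal D$, with $X(0)=x_0$, and let $\mathcal T$ be sufficient.*

*(a) The minimizers $T_t$ and $\tilde T_t$ have the same law for every $t\in\mathcal T$ if and only if $\tilde X$ has the law of $\phi(X)$ for some increasing $C^1$ diffeomorphism $\phi$ of $\mathbb R$.*

*(b) The optimal densities $h_t$ and $\tilde h_t$ agree almost everywhere for every $t\in\mathcal T$ if and only if $\tilde X$ has the law of $\phi(X)$ for some such $\phi$ that is affine on $(-\infty,x_0]$.*

The freedom above $x_0$ in (b) does occur. A smooth $\phi$ with $\phi'>0$, whose second derivative has compact support in $(x_0,\infty)$, maps $\mathcal D$ into itself.

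The density $h_t$ determines $w$ on the line $s+r=t$ only up to a factor depending on $t$. Two lemmas are needed to eliminate this factor. Write $N(r)=N(r;0)$ and $N_0(r)=\sqrt{2/(\pi r)}$, and let $*$ denote convolution on $(0,\infty)$, so that $N_0*N_0=2$. Put

$$W_l(r)=\int_0^\infty e^{-l^2s/2}w(s,r)\,ds,\qquad m_l=\int_0^1\frac{\rho}{\theta^2u_l}\,dy.$$

By (15), $lm_l\to1$.

**Lemma 7** *For an admissible pair, $N-N_0$ is bounded on $(0,1]$. The functions $N*N$ and $N_0*N$ tend to 2 at the origin and have continuous derivatives that are $O(r^{-1/2})$ on $(0,1]$. With $D=(N*N)'$, we have for each fixed $r\in(0,1]$*

$$\theta(y)^2N(r;y)=N(r)-yD(r)+o(y),\qquad y\to0, \tag{20}$$

$$W_l(r)=m_lN(r)-l^{-2}D(r)+o(l^{-2}),\qquad l\to\infty, \tag{21}$$

$$\int_0^\infty se^{-l^2s/2}w(s,r)\,ds=O(l^{-3}),\qquad l\to\infty. \tag{22}$$

**Proof:** The Laplace transform of $N(\cdot;y)$ at $\alpha=k^2/2$ is $\nu(\alpha,y)=\psi_k(y)/\alpha$. That of $N_0$ is $\nu_0=\sqrt{2/\alpha}$. By (9), there is an $\alpha_0$ such that $\nu=\nu_0+O(1/|\alpha|)$ uniformly for $|y|\le1$, $|\alpha|\ge\alpha_0$ and $|\arg\alpha|\le3\pi/4$.

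We may therefore invert along the contour $\Gamma$ formed by the arc $|\alpha|=\alpha_0/r$, $|\arg\alpha|\le3\pi/4$, and the two rays $\arg\alpha=\pm3\pi/4$ leaving it. A transform of order $|\alpha|^{-j}$ yields a function of order $r^{j-1}$, with continuous derivative of order $r^{j-2}$. Apply this to $\nu-\nu_0$ with $j=1$, and to $\nu^2-\nu_0^2$ and $\nu_0(\nu-\nu_0)$ with $j=3/2$. This proves the first two assertions.

By (12), $\partial_y(\theta^2\nu)=\theta^2(2-\alpha\nu^2)$. Integrate this against $e^{\alpha r}d\alpha/(2\pi i)$ over $\Gamma$. The constant 2 contributes nothing, and at $y=0$ the term $\alpha\nu^2$ gives $D(r)$. Thus $\theta^2N(r;\cdot)$ is $C^1$ on $[-1,1]$, and (20) holds.

Next, $W_l(r)=\int_0^\infty\rho(y)N(r;y)/u_l(y)\,dy$. By (8) and (11), the range $y>1$ contributes $O(e^{-l})$. On $[0,1]$ use (15) and (20) to obtain (21). Finally, $se^{-l^2s/2}\le4l^{-2}e^{-l^2s/4}$, so the integral in (22) is at most $4l^{-2}W_{l/\sqrt2}(r)$. ∎

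**Lemma 8** *Let $c$ be positive and real analytic on $(0,\infty)$, and let $0<\epsilon\le1$. Suppose that two admissible pairs satisfy*

$$\tilde w(s,r)=c(s+r)\,w(s,r) \tag{23}$$

*for almost every $s<\epsilon$ and all $r>0$. Then $c\equiv1$.*

**Proof:** We first reduce the problem to the vanishing of one number. Fix $r\le1$. Since $|c(s+r)-c(r)|\le Cs$ for $s\le\epsilon$, and the range $s>\epsilon$ is exponentially small in $l^2$, (22) and (23) give

$$\tilde W_l(r)=c(r)W_l(r)+O(l^{-3}).$$

Insert (21). The leading terms give $\tilde N=cN$ on $(0,1]$. The next terms show that $\gamma=\lim l^2(\tilde m_l-m_l)$ exists and that

$$\tilde D=cD+\gamma\tilde N\quad\text{on }(0,1].$$

Put $\eta=\tilde N-N$ and $q=D/N$. Both are bounded on $(0,1]$ by Lemma 7. The last display says that $\tilde D-D=q\eta+\gamma\tilde N$, and integration gives

$$(N+\tilde N)*\eta=1*(q\eta+\gamma\tilde N).$$

By Lemma 7, $N_0*(N+\tilde N)=4+1*H$ with $H(r)=O(r^{-1/2})$. Convolving with $N_0$ and differentiating, we obtain

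$$4\eta=N_0*(q\eta)-H*\eta+\gamma\,N_0*\tilde N. \tag{24}$$

If $\gamma=0$, then $|\eta|\le CN_0*|\eta|$. Iterating once gives $|\eta(r)|\le C\int_0^r|\eta|$, so $\eta=0$. Then $c=1$ on $(0,1]$, and everywhere by analyticity.

It remains to prove that $\gamma=0$. By (24), $\eta(r)=\gamma/2+O(\sqrt r)$. Thus, with $\gamma'=\gamma\sqrt{\pi/8}$,

$$c(r)=1+\eta(r)/N(r)=1+\gamma'\sqrt r+O(r),\qquad r\le1. \tag{25}$$

For fixed $\lambda\ge1$ we evaluate in two ways the limit

$$\Phi(\lambda)=\lim_{l\to\infty}l\,\big(\tilde F(l,\lambda l)-F(l,\lambda l)\big).$$

*First evaluation.* Let $\mu_l(ds,dr)=l^{-2}w(s/l^2,r/l^2)\,ds\,dr$. For $\lambda_1,\lambda_2>0$, (9), (11) and (15) give

$$\iint e^{-(\lambda_1^2s+\lambda_2^2r)/2}\,d\mu_l=\frac{2}{\lambda_2^2}F(\lambda_1l,\lambda_2l)\ \longrightarrow\ \frac{2}{\lambda_1\lambda_2}.$$

The limit is the transform of $\mu(ds,dr)=ds\,dr/(\pi\sqrt{sr})$. By the continuity theorem, $e^{-(s+r)/8}\mu_l$ converges weakly to $e^{-(s+r)/8}\mu$.

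The region $s+r\ge\epsilon$ contributes $O(l^2e^{-l^2\epsilon/2})$ to $F(l,\lambda l)$ and to $\tilde F(l,\lambda l)$. Hence (23) and (25) give

$$l(\tilde F-F)(l,\lambda l)=\frac{\lambda^2}{2}\iint_{s+r<\epsilon l^2}e^{-(s+\lambda^2r)/2}\Big(\gamma'\sqrt{s+r}+O\big(\tfrac{s+r}{l}\big)\Big)\,d\mu_l+o(1).$$

The limit therefore exists. Substituting $s=\xi_1^2$ and $r=\xi_2^2/\lambda^2$ in the limiting integral, we find

$$\Phi(\lambda)=\gamma'\,E\sqrt{\lambda^2\xi_1^2+\xi_2^2}, \tag{26}$$

where $\xi_1,\xi_2$ are independent standard normal variables.

*Second evaluation.* By (9) and (13), uniformly on $[0,1]$,

$$\psi_k(y)=k-2k\int_0^1e^{-2kz}\beta(y-z)\,dz+O(1/k).$$

Together with (11) and (15), this gives

$$lF(l,\lambda l)=\lambda l^2A_1(l)-\int_0^l\!\!\int_0^l2\lambda e^{-v-2\lambda z}\beta\Big(\frac{v-z}{l}\Big)\,dv\,dz+o(1).$$

The functions $\delta_l(v)=(\tilde\beta-\beta)(v/l)1_{\{|v|\le l\}}$ are uniformly bounded. Subtracting the two expansions and integrating along the lines on which $v-z$ is constant, we get

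$$l(\tilde F-F)(l,\lambda l)=\lambda l^2(\tilde A_1-A_1)(l)-\frac{2\lambda}{1+2\lambda}\int_0^\infty\big(e^{-v}\delta_l(v)+e^{-2\lambda v}\delta_l(-v)\big)\,dv+o(1).$$

The quantity $l^2(\tilde A_1-A_1)(l)$ is bounded by (15), and $\int_0^\infty e^{-v}\delta_l(v)\,dv$ is bounded as well. Neither depends on $\lambda$. Choose a sequence $l\to\infty$ along which they converge, to $a_*$ and $b_*$ respectively. Then

$$\Phi(\lambda)=a_*\lambda-b_*+O(1/\lambda),\qquad\lambda\to\infty. \tag{27}$$

To compare (26) and (27), write

$$E\sqrt{\lambda^2\xi_1^2+\xi_2^2}=\lambda E|\xi_1|+\chi(\lambda),\qquad \chi(\lambda)=E\frac{\xi_2^2}{\sqrt{\lambda^2\xi_1^2+\xi_2^2}+\lambda|\xi_1|}.$$

By dominated convergence $\chi(\lambda)\to0$. Hence $a_*=\gamma'E|\xi_1|$, $b_*=0$, and $\gamma'\lambda\chi(\lambda)$ is bounded. But $\lambda\chi(\lambda)\to\infty$ by Fatou's lemma, since $E|\xi_1|^{-1}=\infty$. Therefore $\gamma'=0$. ∎

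**Proof of Theorem 6:** Suppose first that $\tilde X$ has the law of $\phi(X)$. An increasing map leaves the minimizer unchanged, which gives one direction of (a). If $\phi$ is affine on $(-\infty,x_0]$, comparison of quadratic variations shows that $\tilde\sigma\circ\phi$ is a constant multiple of $\sigma$ there. Since $M_t\le x_0$, (1) gives $\tilde h_t=h_t$.

For the converses, use the drifts (2), with $\rho=\tilde\rho=1$ in case (a) and the weights (3) in case (b). Choose $\epsilon\le1$ with $3\epsilon\le\inf t_n$. There are constants $c_n$ and a set $S$ of full measure in $(0,\epsilon)$ such that, for $s\in S$, the functions $w(s,\cdot)$ and $\tilde w(s,\cdot)$ are positive and completely monotone, and

$$\tilde w(s,t_n-s)=c_n\,w(s,t_n-s)\quad\text{for all }n.$$

For $s,s'\in S$, consider

$$t\mapsto\tilde w(s,t-s)\,w(s',t-s')-w(s,t-s)\,\tilde w(s',t-s').$$

This function is analytic on $\operatorname{Re}t>\max(s,s')$, is bounded on $\operatorname{Re}t>2\epsilon$, and vanishes at every $t_n$. Because $\sum1/t_n=\infty$, these zeros violate the Blaschke condition for that half-plane. So the function vanishes identically.

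It follows that $c(t)=\tilde w(s,t-s)/w(s,t-s)$ does not depend on $s\in S\cap(0,t)$. This defines a positive real analytic function on $(0,\infty)$ satisfying (23). By Lemma 8, $c\equiv1$. By Theorem 3,

$$\beta=\tilde\beta\ \text{ a.e.},\qquad\rho=\tilde\rho. \tag{28}$$

Thus $Z$ and $\tilde Z$ have the same law, and $\tilde X$ has the law of $\phi(X)$ for $\phi=\tilde\Lambda^{-1}\circ\Lambda$. This is an increasing $C^1$ diffeomorphism with $\phi'=(\tilde\sigma\circ\phi)/\sigma$. In case (b), the equality $\rho=\tilde\rho$ says that $\phi'$ is constant on $(-\infty,x_0]$. ∎

We next keep the horizon equal to 1, as in [3], and vary the starting point. If $\sigma\equiv1$, the density $g_x$ of $T_1$ from the starting point $x$ is obtained by raising the optimal density to the power 3/2 and normalizing. The drift can then be read off explicitly.

**Theorem 9** *Let $\sigma\equiv1$ and let $b$ be Lipschitz. For each $x$, as $l\to\infty$,*

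$$\int_0^1e^{-l^2s/2}g_x(s)\,ds=\frac{d_1(x)}{l}+\frac{d_2(x)}{l^2}+o(l^{-2}),$$

*where $d_1$ is positive and differentiable, and $b=-(d_1'+d_2)/d_1$.*

**Proof:** Take $\rho=1$ and $\beta(y)=-b(x-y)$, so that $g_x(s)=w(s,1-s)$. Since $w(s,\cdot)$ is positive, decreasing and convex,

$$0\le w(s,1-s)-w(s,1)\le4s\,w(s,1/4),\qquad s\le1/2.$$

By (22), the integral in the statement is therefore $W_l(1)+O(l^{-3})$.

As $\beta$ is Lipschitz, (13) gives $R_l(y)=\beta(y)/(2l)+O(l^{-2})$ on $[0,1]$. Then (10) gives $m_l=l^{-1}+b(x)l^{-2}+O(l^{-3})$. By (21), the expansion holds with

$$d_1(x)=N(1),\qquad d_2(x)=b(x)N(1)-D(1).$$

By (4), $N(1;y)=d_1(x-y)$. So (20) shows that $d_1$ is differentiable, with $d_1'(x)=D(1)-2b(x)N(1)$. Adding the expressions for $d_1'$ and $d_2$ completes the proof. ∎

Finally, we apply Theorem 6 to the Brownian formulas of Lévy and of Al-Mharmah and Calvin.

**Corollary 10** *Let $X\in\mathcal D$ and let $\mathcal T$ be sufficient.*

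*(i) The ratio $T_t/t$ has the arcsine law for all $t\in\mathcal T$ if and only if $b=\sigma\sigma'/2$ almost everywhere, that is, $\Lambda(X)$ is a standard Brownian motion.*

*(ii) The rescaled density $s\mapsto t\,h_t(ts)$ is Beta(2/3, 2/3) for all $t\in\mathcal T$ if and only if $b=\sigma\sigma'/2$ almost everywhere and $\sigma$ is constant on $(-\infty,x_0]$.*

*(iii) If $s\mapsto t\,h_t(ts)$ is the same density for all $t>0$, then it is Beta(2/3, 2/3).*

**Proof:** For (i) and (ii), let $\tilde X$ be Brownian motion. Then (28) reads $\beta=0$ in case (i), and $\beta=0$, $\rho=1$ in case (ii). By (2) and (3), these are the stated conditions. The converses follow from Theorem 6 with $\phi=-\Lambda$.

For (iii), let $\tilde X(t)=X(4t)$. This process belongs to $\mathcal D$ and, by hypothesis, has the same optimal densities as $X$. Its pair is $\tilde\beta(y)=2\beta(2y)$, $\tilde\rho(y)=\rho(2y)$. Iterating (28) gives $\beta(y)=2^{-n}\beta(2^{-n}y)$ almost everywhere and $\rho(y)=\rho(2^{-n}y)$. Letting $n\to\infty$ yields $\beta=0$ and $\rho=1$, and (ii) applies. ∎

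Thus Beta(2/3, 2/3) is the only sampling density that, after rescaling, is optimal at every horizon for some diffusion in $\mathcal D$.
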